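\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\map}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\KCE}{K_{\mathrm{CE}}}
\newcommand{\KO}{K_{\mathrm{Opt}}}

\newtheorem{assumption}{H\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Incremental Expectation Maximization beyond the $1/\epsilon$ rate:
dimension-free nonasymptotic bounds}
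\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fort, Gach and Moulines proved that Fast Incremental EM (FIEM) finds an
$\epsilon$-stationary point of a sum of $n$ terms in $O(n^{2/3}/\epsilon)$
iterations. SPIDER-EM needs only $O(n+\sqrt n/\epsilon)$ conditional
expectations, which is the optimal order for general smooth finite sums. We
lower the exponent of $\epsilon$, with bounds that involve the trace of the
conditional covariance of the sufficient statistic but not the dimension.
First, under a subset of the assumptions made for FIEM, a new incremental
algorithm needs $\widetilde O(n+n^{3/4}\epsilon^{-3/4})$ conditional
expectations and $O(1/\epsilon)$ M steps. Second, when the objective is a
negative log-likelihood, possibly with a ridge penalty,
$\epsilon^{-1/2}\,\mathrm{polylog}(1/\epsilon)$ passes over the data suffice in
any dimension. No deterministic algorithm improves on this second bound by more
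than the polylogarithmic factor. Both bounds improve on SPIDER-EM when
$\epsilon$ is small compared with $1/n$.
\end{abstract}

\noindent{\bf Keywords:} Incremental Expectation Maximization; finite-sum
optimization; variance reduction; quasi-Newton updates; missing information.

\section{Introduction}

The Expectation Maximization (EM) algorithm \cite{DLR} is the standard tool for
minimizing, over a set $\Theta$, objectives of the form
\begin{equation}\label{eq:F}
F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\R(\theta),\qquad
\mathcal L_i(\theta)=-\log\int_{\mathsf Z}\tilde h_i(z)\,
e^{\ps{s_i(z)}{\phi(\theta)}}\,\mu(\rmd z),
\end{equation}
where $z$ is a latent variable and $s_i,\phi$ take values in $\rset^q$. Let
$\bar s_i(\theta)$ be the mean of $s_i$ under the probability measure
proportional to the integrand in \eqref{eq:F}. The E step averages these $n$
conditional expectations. The M step sends a vector $s$ to the minimizer
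$\map(s)$ of $\R-\ps{s}{\phi}$. The fixed points of EM are the zeros of
\[
h(s)=\frac1n\sum_{i=1}^n\bar s_i\circ\map(s)-s,
\]
and $s$ is called \emph{$\epsilon$-stationary} if $\|h(s)\|^2\le\epsilon$. In
all the rates quoted below, $\epsilon$ bounds a squared norm. The cost of an
algorithm is measured by the number $\KCE$ of conditional expectations and the
number $\KO$ of M steps.

Incremental EM \cite{NH} and Online EM \cite{CM} update the parameter after
visiting only a few examples. Variance reduction was added in \cite{Chen} and
in \cite{Karimi}, where FIEM was introduced. Fort, Gach and Moulines \cite{FGM}
sharpened the analysis of FIEM: after one pass over the data, it reaches
$\PE\|h\|^2\le\epsilon$ in $O(n^{2/3}\epsilon^{-1})$ or $O(\sqrt
n\,\epsilon^{-3/2})$ iterations, depending on the step size. To our knowledge,
the best published order under their assumptions is $\KCE=O(n+\sqrt
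n/\epsilon)$, attained by SPIDER-EM \cite{FMW} and its variant \cite{Geom}. For
general finite sums with Lipschitz gradients this order cannot be improved
\cite{Fang,Peng}.

The terms of \eqref{eq:F} are log-Laplace transforms, and we use this structure
to go further. The relevant parameter is the trace $\tau$ of the conditional
covariance of $s_i$, that is, of the missing information. It is finite under
the assumptions of \cite{FGM}. For a latent variable with a fixed number of
values, it is controlled by the constants that already appear there. The table
compares the orders in $n$ and $\epsilon$, without logarithms and with the other
parameters, $\tau$ included, held fixed.

\begin{center}
\begin{tabular}{lll}
\hline
 & $\KCE$ & $\KO$\\ \hline
FIEM \cite{FGM} & $n+(n^{2/3}\epsilon^{-1}\wedge n^{1/2}\epsilon^{-3/2})$
 & $n^{2/3}\epsilon^{-1}\wedge n^{1/2}\epsilon^{-3/2}$\\
SPIDER-EM \cite{FMW} & $n+n^{1/2}\epsilon^{-1}$ & $\epsilon^{-1}$\\
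Theorem~\ref{th:main} (no added assumption) & $n+n^{3/4}\epsilon^{-3/4}$
 & $\epsilon^{-1}$\\
Theorem~\ref{th:half} (likelihoods) & $n\,\epsilon^{-1/2}$
 & $\epsilon^{-1/2}$ (inverse M steps)\\ \hline
\end{tabular}
\end{center}

Our first and main result rests on two facts. The conditional covariances are
automatically Lipschitz in \emph{nuclear} norm. Because of this, they can be
tracked along a path from conditional expectations alone, at a logarithmic
amortized cost. The second result uses the fact that EM is slow in only
$O(\tau)$ directions, so that the other directions can be eliminated.

Rates faster than $1/\epsilon$ are known in nonconvex optimization under
smoothness assumptions of higher order on the whole objective. If derivatives
up to order $p$ can be queried and the last one is Lipschitz, the optimal count
is $n+n^{1-1/(2p)}\epsilon^{-(p+1)/(2p)}$ \cite{ZhouGu,Wu}; a smaller power of
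$n$ is reported in \cite{PKT} with Hessian queries and further assumptions.
Without Hessians, the known dimension-free rates are $\widetilde
O(n\epsilon^{-3/4}+n^{3/4}\epsilon^{-7/8})$ Hessian-vector products
\cite{Agarwal} and $\widetilde O(\epsilon^{-5/6})$ full gradients. The latter
holds with a Lipschitz third derivative \cite{Carmon}, or with a Lipschitz
Hessian of bounded nuclear norm \cite{Liu}. Smoothness of any fixed order does
not take deterministic gradient methods below the exponent $5/6$ \cite{DZhou}.
The smaller exponents in \cite{Adil,ZSS} come with powers of the dimension.
Theorems~\ref{th:main} and~\ref{th:half} reach the exponents $3/4$ and $1/2$
with first-order information and without such factors.

Our algorithms borrow from several sources. The recursive estimator is that of
SARAH and SPIDER \cite{SARAH,Fang}, and its combination with a Taylor control
variate comes from \cite{Shen,ZhouGu}, where Hessians are queried. Numerical
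differentiation and quasi-Newton acceleration of EM go back to
\cite{MengRubin,Lange}, and one curvature matrix per example is kept in
\cite{IQN}. Other credits are given where the ideas are used.

Section~\ref{sec:algo} describes the algorithms and Section~\ref{sec:bounds}
states the bounds. Two examples are given in Section~\ref{sec:ex}, and the
proofs in Section~\ref{sec:proofs}.

\paragraph{Notations.}
$\|\cdot\|$ is the Euclidean (or Hermitian) norm for vectors and the operator
norm for matrices. The nuclear norm $\|\cdot\|_*$ is the sum of the singular
values. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The symbol
$\widetilde O$ hides logarithmic factors; in our bounds they do not involve
$q$.

\section{EM algorithms with curvature information for finite-sum optimization}
\label{sec:algo}

\subsection{EM in the expectation space and in the natural space}

\begin{assumption}\label{H1}
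The measure $\mu$ is $\sigma$-finite, and $\tilde h_i\ge0$ and $s_i$ are
measurable. For all $i$ and $\theta$, $\mathcal L_i(\theta)$ is finite and
$\bar s_i(\theta)$ exists.
\end{assumption}

\begin{assumption}\label{H2}
For each $s\in\rset^q$, $\R-\ps{s}{\phi}$ has a unique minimizer $\map(s)$. The
map $\Phi=\phi\circ\map$ is $C^1$, and its Jacobian $B(s)$ is symmetric with
spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{H3}
For each $i$, $\bar s_i\circ\map$ is $L_i$-Lipschitz on $\rset^q$.
\end{assumption}

These conditions follow from A1--A5 of \cite{FGM}. We do not need their
condition A5(iii), which asks that $V=F\circ\map$ have a Lipschitz gradient.
Throughout, $\hatS^0$ is the initial point and $\Delta$ is a finite upper bound
on $V(\hatS^0)-\inf V$.

We work with the natural parameter $x=\phi(\theta)$, as in the mirror descent
view of EM \cite{KKS}. Set
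\[
A_i(x)=\log\int\tilde h_i(z)e^{\ps{s_i(z)}{x}}\mu(\rmd z),\qquad
g_i=\nabla A_i,\qquad C_i=\nabla^2A_i,
\]
and let $A,g,C$ be the averages over $i$. Then $g_i(x)$ and $C_i(x)$ are the
conditional mean and covariance of $s_i$, and $\bar s_i=g_i\circ\phi$.

\begin{proposition}\label{prop:nat}
Assume H\ref{H1}--H\ref{H3}.
\begin{enumerate}
\item[(i)] $\Phi$ is a bijection of $\rset^q$. There is a $C^2$ function $\psi$
with $\psi\circ\Phi=\R\circ\map$ and $\nabla\psi=\Phi^{-1}$. The spectrum of
$\nabla^2\psi$ lies in $[1/v_{\max},1/v_{\min}]$.
\item[(ii)] $A_i$ is finite and smooth on $\rset^q$, and $\|C_i\|\le
L_i/v_{\min}$. With $f=\psi-A$, we have $V=f\circ\Phi$ and $h=-\nabla
f\circ\Phi$.
\item[(iii)] For $s,s'\in\rset^q$ and $u=\Phi(s')-\Phi(s)$,
\[
V(s')-V(s)\le-\max\Big(\frac{v_{\min}}2\|s'-s\|^2,\frac{\|u\|^2}{2v_{\max}}\Big)
+\ps{s'-g(\Phi(s))}{u}.
\]
\end{enumerate}
\end{proposition}

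By (i), every $x\in\rset^q$ is the natural parameter of some $\theta\in\Theta$.
The E step depends on $\theta$ only through $x$, and we count one evaluation of
$g_i(x)$ as one conditional expectation.

Fix numbers $0<\ell_i\le\tau_i$ such that $\|C_i(x)\|\le\ell_i$ and $\Tr
C_i(x)\le\tau_i$ for all $x$. Define
\[
\rho_i=4\sqrt{\ell_i}\,\tau_i,\qquad \rho=\frac1n\sum_{i=1}^n\rho_i,\qquad
\tau=\frac1n\sum_{i=1}^n\tau_i .
\]
This adds no assumption, since $\ell_i=L_i/v_{\min}$ and $\tau_i=q\ell_i$ are
always admissible. If $s_i$ takes its values in an affine subspace of dimension
$d\ge1$, which may depend on $i$, we can take $\tau_i=d\,\ell_i$. If
$\|s_i\|\le b$, we can take $\ell_i=\tau_i=b^2$.

\begin{proposition}\label{prop:nuc}
Assume H\ref{H1}--H\ref{H3}. For all $i,x,x'$, we have
$\|C_i(x)-C_i(x')\|_*\le\rho_i\|x-x'\|$.
\end{proposition}

The proof uses the fact that the covariance bounds hold under every exponential
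tilt, a property studied in \cite{ES} under the name of semi-log-concavity.
Note that $\nabla^2\psi$ is only continuous, so that $\nabla^2f$ need not be
Lipschitz.

\subsection{Learning a covariance from conditional expectations}

The following routine improves a symmetric approximation $M$ of $C_i(x)$. It
looks for a direction in which $M$ is inaccurate by a noisy power method
\cite{HP}, and corrects $M$ by a block version of Powell's symmetric update
\cite{Powell}. The greedy quasi-Newton methods of \cite{RN} also choose their
directions so as to decrease a trace potential.

\begin{algo}[$\mathtt{Refresh}(g_i,x,M,\lambda,m)$]\label{al:ref}
Let $\eta=2^{-m}\lambda$. For $v\ne0$, and with the current value of $M$, write
\[
\fd(v)=\frac{g_i(x+tv)-g_i(x)}{t}-Mv,\qquad t=\frac{2\eta}{\rho_i\|v\|^2}.
\]
Repeat the following \emph{trial}.
\begin{enumerate}
\item Draw $v_0\sim\mathcal N(0,\Id_q)$. For $j=1,\dots,m$, set
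$v_j=\fd(v_{j-1})/\|\fd(v_{j-1})\|$, or take a fixed unit vector if
$\fd(v_{j-1})=0$.
\item If $\|\fd(v_j)\|\le\lambda$ for all $j=1,\dots,m$, return $M$.
\item Otherwise take the first $j\ge1$ with $\|\fd(v_j)\|>\lambda$. Let the
columns of $Q$ be an orthonormal basis of the span of $v_j$ and $\fd(v_j)$. Let
$Y$ be obtained by applying $\fd$ to each column of $Q$, and set
\[
M\leftarrow M+YQ^T+QY^T-\tfrac12\,Q(Q^TY+Y^TQ)Q^T .
\]
\end{enumerate}
\end{algo}

Once $g_i(x)$ is known, a trial costs at most $m+3$ conditional expectations.

\begin{proposition}\label{prop:ref}
Assume H\ref{H1}--H\ref{H3}. Let $m\ge4$, and write $E=C_i(x)-M$.
\begin{enumerate}
\item[(i)] Each update adds to $M$ a symmetric matrix of rank at most $4$, and
decreases $\|E\|_*$ by at least $\lambda/2$.
\item[(ii)] If a trial starts with $\|E\|>3\lambda$ and
$\|E\|_*\le\Gamma\lambda$, then its conditional probability of returning $M$ is
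at most $3(\Gamma2^{-m})^{1/2}$.
\end{enumerate}
The same holds with $(g,C,\rho)$ in place of $(g_i,C_i,\rho_i)$.
\end{proposition}

\subsection{An incremental EM algorithm with affine memory}

FIEM stores one vector per example. Algorithm~\ref{al:main} stores a matrix
$M_i$, which predicts how the conditional expectation changes with $x$. The
data are used to correct this prediction, at a rate proportional to the
distance travelled. A short step may therefore visit no example at all.

\begin{algo}[Affine Incremental EM]\label{al:main}
The inputs are $\hatS^0$, $\epsilon$, a length $r>0$ and an integer $m$. Set
$\hatS=\hatS^0$, $x=\Phi(\hatS)$, $M_i=0$ and $w_i=(3\rho+\rho_i)/(4\rho)$.
Repeat the following \emph{epoch}.
\begin{enumerate}
\item Compute $\tS=g(x)$ by a full pass. If $\|\tS-\hatS\|^2\le\epsilon$, return
$\hatS$.
\item For each $i$, set $M_i\leftarrow\mathtt{Refresh}(g_i,x,M_i,\rho r,m)$.
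Set $\overline M=n^{-1}\sum_iM_i$ and $\mathrm{len}=0$.
\item While $\|\tS-\hatS\|\ge\sqrt\epsilon/2$:
\begin{enumerate}
\item (M step) Set $\hatS\leftarrow\tS$, $u=\Phi(\hatS)-x$, $x\leftarrow x+u$ and
$\mathrm{len}\leftarrow\mathrm{len}+\|u\|$. If $\mathrm{len}>r$, end the epoch.
\item (E step) Select each $i$ independently with probability $\mathsf
p_i=1\wedge(mw_i\|u\|/r)$, and set
\[
\tS\leftarrow\tS+\overline Mu+\frac1n\sum_{i\text{ selected}}
\frac{g_i(x)-g_i(x-u)-M_iu}{\mathsf p_i}.
\]
\end{enumerate}
\end{enumerate}
\end{algo}

In step 1 we have $\tS-\hatS=h(\hatS)$, so any returned point is
$\epsilon$-stationary.

\subsection{A reduced algorithm for likelihoods}

Suppose that the complete data have a density $\tilde
h(y,z)\exp(\ps{s(y,z)}{\phi(\theta)}-\R(\theta))$. Since this density integrates
to one, the following holds.

\begin{assumption}\label{H4}
There is a positive measure $\nu$ on $\rset^q$ such that $\R(\theta)=\log\int
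e^{\ps{u}{\phi(\theta)}}\nu(\rmd u)$ for all $\theta$.
\end{assumption}

A penalty $\upsilon\|\phi(\theta)\|^2/2$ preserves H\ref{H4}, because it
convolves $\nu$ with a Gaussian measure. In the unpenalized case,
$\nabla\psi(x)$ is the unconditional expectation of the statistic. We call an
evaluation of $\nabla\psi=\Phi^{-1}$ an \emph{inverse M step}. A \emph{pass}
consists of $n$ conditional expectations and at most one inverse M step; it
yields $\nabla f(x)$. Set
\[
\Lambda=\max(1/v_{\min},\ell_1,\dots,\ell_n),\qquad k=\lceil48\,\tau
v_{\max}\rceil .
\]

The next algorithm isolates at most $k$ slow directions and solves for the
others by a contraction. This is a Lyapunov--Schmidt reduction, as in the
recursive projection method \cite{SK}; a spectral splitting is also used in
\cite{Liu}. The reduced problem is then handled by a high-order model built
from gradients, as is done in the full space in \cite{ZSS}.

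We use the \emph{Fekete nodes} of degree $p-1$ of a Euclidean ball. They
maximize the modulus of the Vandermonde determinant of the polynomials of
degree at most $p-1$. By Cramer's rule, their Lagrange polynomials are bounded
by $1$ on the ball. In dimension at most $k$, the number of nodes is at most
\[
D=\binom{k+p-1}{k}\le p^k\wedge(k+1)^{p-1}.
\]

\begin{algo}[Reduced EM]\label{al:red}
The inputs are $\hatS^0$, $\epsilon$, integers $p,J,m$ and positive numbers
$c_0,r,\gamma$. Set $x=\Phi(\hatS^0)$ and repeat:
\begin{enumerate}
\item If $\|\nabla f(x)\|^2\le\epsilon$, return $\nabla\psi(x)$. Otherwise, if
$\|\nabla f(x)\|>c_0$, set $x\leftarrow x-\Lambda^{-1}\nabla f(x)$ and repeat
step 1.
\item Let $U$ be the range of $\mathtt{Refresh}(g,x,0,1/(6v_{\max}),m)$, or
$U=\rset^q$ if $q\le k$. Let $\Pi$ be the orthogonal projector on $U^\perp$. For
$y\in U$, define
\begin{equation}\label{eq:z}
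z_0(y)=0,\qquad z_{j+1}(y)=z_j(y)-\Lambda^{-1}\Pi\,\nabla f(x+y+z_j(y)).
\end{equation}
\item Evaluate $(\Id-\Pi)\nabla f(x+y+z_J(y))$ at the Fekete nodes of degree
$p-1$ of $\{y\in U:\|y\|\le r\}$. Let $\widehat G$ be the interpolating
polynomial.
\item Start from $y=0$. While $\|y\|\le r/2$ and $\|\widehat
G(y)\|>\sqrt\epsilon/2$, set $y\leftarrow y-\gamma\widehat G(y)/\|\widehat
G(y)\|$. Then set $x\leftarrow x+y+z_J(y)$.
\end{enumerate}
\end{algo}

The loop in step 4 does not use the data. By Proposition~\ref{prop:nat}, any
returned point is $\epsilon$-stationary.

\section{Nonasymptotic bounds}\label{sec:bounds}

\subsection{An $n^{3/4}\epsilon^{-3/4}$-complexity}

\begin{theorem}\label{th:main}
Assume H\ref{H1}--H\ref{H3}. Let $\epsilon>0$, $\alpha\in(0,1)$ and
$\kappa=(v_{\max}/v_{\min})^{1/2}$. Set
\[
r=\frac{(n\epsilon)^{1/4}}{8\sqrt{\kappa\rho}},\qquad
N=1+\frac{8\kappa\Delta}{r\sqrt\epsilon}+\frac{\tau}{\rho r},\qquad
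m=\Big\lceil3\log_2\frac{6nN}{\alpha}\Big\rceil .
\]
With probability at least $1-\alpha$, Algorithm~\ref{al:main} returns an
$\epsilon$-stationary point with
\begin{align*}
\KO&\le1+\frac{16\,\Delta}{v_{\min}\,\epsilon},\\
\KCE&\le11\,m\,nN=11\,m\Big(n+64\,\kappa^{3/2}\sqrt\rho\,\Delta\,
\frac{n^{3/4}}{\epsilon^{3/4}}+8\,\tau\sqrt{\frac\kappa\rho}\,
\frac{n^{3/4}}{\epsilon^{1/4}}\Big).
\end{align*}
\end{theorem}

The proof is in Section~\ref{pf:main}; here is the idea. While $\tS$ is
accurate to a small multiple of $\sqrt\epsilon$, the objective decreases by
order $\sqrt\epsilon$ per unit of distance. The whole path therefore has length
$O(\Delta/\sqrt\epsilon)$. Over a distance $r$, a covariance moves by about
$\rho r$ in nuclear norm, and $O(1)$ updates absorb this drift. The prediction
errors are then of order $\rho r^2$, and sampling divides them by $\sqrt n$. The
value of $r$ makes $\rho r^2/\sqrt n$ of order $\sqrt\epsilon$.

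To compare with the criterion of \cite{FGM}, take $\alpha=1/2$ and restart from
$\hatS^0$ whenever one of the two budgets would be exceeded. The expected costs
are at most twice the above bounds. The output satisfies $\|h\|^2\le\epsilon$,
and so $\|\nabla V\|^2\le v_{\max}^2\epsilon$, almost surely rather than only in
expectation.

Fix all parameters other than $n$ and $\epsilon\le1$, and ignore the logarithm.
For $\epsilon\ge n^{-1/3}$ the bound is $O(n)$, which is the cost of
initializing FIEM. For $\epsilon\ll n^{-1/3}$ it is smaller than both bounds of
\cite{FGM}. Its leading term is $(n\epsilon)^{1/4}$ times that of SPIDER-EM. For
a given data set, the error $\|h\|^2$ thus decreases like $\KCE^{-4/3}$ instead
of $\KCE^{-1}$.

The result has limits. It does not improve on SPIDER-EM for $\epsilon\ge1/n$,
and if $\tau$ is of order $q$ the gain begins only near $\epsilon=1/(nq^2)$. The
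algorithm stores $n$ matrices, and each iteration multiplies a vector by
$\overline M$. As in \cite{FGM,FMW}, we count E and M steps in exact arithmetic,
not elementary operations.

\subsection{A near $\epsilon^{-1/2}$-complexity for likelihoods}

\begin{theorem}\label{th:half}
Assume H\ref{H1}--H\ref{H4}. Let $\epsilon,\alpha\in(0,1)$ and let $p\ge2$ be an
integer. Run Algorithm~\ref{al:red} with the parameters given in
Section~\ref{pf:half}. With probability at least $1-\alpha$, it returns an
$\epsilon$-stationary point after at most
\[
\mathsf C\,D\,\Big(1+\Delta\,D^{1/p}\,\epsilon^{-\frac12-\frac1{2p}}\Big)
\log\frac{D(1+\Delta)}{\alpha\epsilon}
\]
passes, where $\mathsf C$ depends only on $\Lambda$ and $v_{\max}$.
\end{theorem}

For fixed $p$, the number of passes is $\widetilde
O((k+1)^p\epsilon^{-1/2-1/(2p)})$. Every exponent larger than $1/2$ is therefore
attained with a constant that is polynomial in $\tau$. The choice
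$p=2+\lceil\log(1/\epsilon)\rceil$ gives, as $\epsilon\to0$,
\begin{equation}\label{eq:half}
\KCE=O\big(n\,\epsilon^{-1/2}\log^{k+1}(1/\epsilon)\big),
\end{equation}
with $O(\epsilon^{-1/2}\log^{k+1}(1/\epsilon))$ inverse M steps. The constants
and the exponent $k$ depend only on $\Lambda,v_{\max},\tau,\Delta,\alpha$.

\subsection{A lower bound}

When $q\le k$, Algorithm~\ref{al:red} is deterministic. Among deterministic
algorithms, \eqref{eq:half} is optimal up to the logarithms, already for $q=1$.

\begin{proposition}\label{prop:low}
There is an absolute constant $c\in(0,1)$ with the following property. Let
$n\ge1$ and $0<\epsilon\le c^2$. Consider a deterministic algorithm which knows
$\phi$ and $\R$, and accesses the data through at most $c\,n\,\epsilon^{-1/2}$
evaluations $g_i(x)$. There is a model satisfying H\ref{H1}--H\ref{H4}, with
$q=1$, $\hatS^0=0$, $v_{\min}=v_{\max}=1$ and $\ell_i=\tau_i=\Delta=1/c$, for
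which the output is not $\epsilon$-stationary.
\end{proposition}

We do not know whether Theorems~\ref{th:main} and~\ref{th:half} are optimal
among randomized algorithms.

\section{Two examples}\label{sec:ex}

\paragraph{A linear Gaussian model.}
In the toy example of \cite[Section 4]{FGM}, $Z_i\sim\mathcal N(\mathsf
X\theta,\Id)$ and $Y_i\mid Z_i\sim\mathcal N(\mathsf AZ_i,\Id)$. Here
$\phi(\theta)=\theta$, $s_i(z)=\mathsf X^Tz$ and
$\R(\theta)=\theta^T(\mathsf X^T\mathsf X+\upsilon\Id)\theta/2$, so
H\ref{H1}--H\ref{H4} hold for $\upsilon>0$. Since $C_i=\mathsf X^T(\Id+\mathsf
A^T\mathsf A)^{-1}\mathsf X$, we can take $\tau_i=\Tr(\mathsf X^T\mathsf X)$,
whatever the rank of $\mathsf X$.

\paragraph{A mixture of Gaussian distributions.}
Let $O_1,\dots,O_d$ be known orthogonal matrices. Model the observations $y_i$
by the mixture of the laws $\mathcal N(O_z\theta,\Id)$, with known weights. Then
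$\phi(\theta)=\theta$, $s_i(z)=O_z^Ty_i$ and $\R(\theta)=\|\theta\|^2/2$. Thus
H\ref{H1}--H\ref{H4} hold with $v_{\min}=v_{\max}=1$, and we can take
$\ell_i=\tau_i=\|y_i\|^2$ for any number of components. For the balanced
mixture of $\mathcal N(\pm\theta,\Id)$ we have
$C_i(x)=y_iy_i^T/\cosh^2\ps{y_i}{x}$. In this case $\tau_i$ equals the best
Lipschitz constant $L_i$, and our bounds involve no parameter beyond those of
\cite{FGM}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:algo}}

\subsubsection{Proof of Proposition~\ref{prop:nat}}

(i) Let $\chi(s)=\max_\theta\{\ps{s}{\phi(\theta)}-\R(\theta)\}
=\ps{s}{\Phi(s)}-\R(\map(s))$. Using $\map(s)$ in the maximum that defines
$\chi(s')$, and conversely, we get
\[
0\le\chi(s')-\chi(s)-\ps{\Phi(s)}{s'-s}\le\ps{\Phi(s')-\Phi(s)}{s'-s}.
\]
Hence $\nabla\chi=\Phi$ and $\nabla^2\chi=B$. The function $\chi$ is strongly
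convex, so $\Phi$ is a $C^1$ diffeomorphism of $\rset^q$. The Legendre transform
$\psi$ of $\chi$ has the stated properties.

(ii) We have $A_i(\Phi(s))=-\mathcal L_i(\map(s))$ and $\Phi$ is onto, so $A_i$
is finite everywhere. A Laplace transform that is finite everywhere is smooth
and can be differentiated under the integral. The Jacobian of $\bar
s_i\circ\map$ is $C_i(\Phi(s))B(s)$. Its norm is at most $L_i$, which gives
$\|C_i\|\le L_i/v_{\min}$. The two identities follow from (i).

(iii) Let $x=\Phi(s)$ and $x'=\Phi(s')$. By Legendre duality,
\[
\psi(x)-\psi(x')+\ps{s'}{u}=\chi(s')-\chi(s)-\ps{x}{s'-s}.
\]
By strong convexity of $\psi$ and of $\chi$, the left side is at least
$\|u\|^2/(2v_{\max})$ and the right side is at least $v_{\min}\|s'-s\|^2/2$. It
remains to use the convexity inequality $A(x')-A(x)\ge\ps{g(x)}{u}$. \qed

\subsubsection{Proof of Proposition~\ref{prop:nuc}}

Fix $x$ and a unit vector $v$. Let $X=s_i(Z)-g_i(x)$, where $Z$ has the
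conditional law with natural parameter $x$. The derivative of $C_i$ at $x$ in
the direction $v$ is $\PE[\ps{v}{X}XX^T]$. Its nuclear norm is at most
$\PE[|\ps{v}{X}|\,\|X\|^2]$.

For $\xi=\pm v/\sqrt{\ell_i}$, a change of measure to the parameter $x+\xi$ gives
\begin{align*}
\PE\big[e^{\ps{\xi}{X}}\|X\|^2\big]
&=e^{A_i(x+\xi)-A_i(x)-\ps{g_i(x)}{\xi}}
\big(\Tr C_i(x+\xi)+\|g_i(x+\xi)-g_i(x)\|^2\big)\\
&\le e^{1/2}(\tau_i+\ell_i)\le4\tau_i .
\end{align*}
Since $|t|\le\cosh t$, we obtain $\PE[|\ps{v}{X}|\,\|X\|^2]\le
4\sqrt{\ell_i}\,\tau_i$. Integration along the segment $[x,x']$ gives the
result. \qed

\subsubsection{Proof of Proposition~\ref{prop:ref}}

By Proposition~\ref{prop:nuc} and Taylor's formula,
\begin{equation}\label{eq:fd}
\|\fd(v)-Ev\|\le\rho_i\,t\,\|v\|^2/2=\eta\qquad\text{for all }v\ne0 .
\end{equation}
We use only \eqref{eq:fd} and the symmetry of $E$. Both also hold for
$(g,C,\rho)$.

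(i) The added matrix is symmetric, and its range lies in the span of the columns
of $Q$ and $Y$. Its rank is thus at most $4$. Let $P=QQ^T$ and $Y=EQ+\Xi$. By
\eqref{eq:fd}, $\|\Xi\|_*\le2\eta$. The new error matrix is
\[
E^+=(\Id-P)E(\Id-P)-\big[\Xi Q^T+Q\Xi^T-\tfrac12Q(Q^T\Xi+\Xi^TQ)Q^T\big],
\]
and the bracket has nuclear norm at most $6\eta$. The matrix $O=2P-\Id$ is
orthogonal, and $PEP+(\Id-P)E(\Id-P)=(E+OEO)/2$. Therefore
\[
\|PEP\|_*+\|(\Id-P)E(\Id-P)\|_*\le\|E\|_* .
\]
The unit vectors $v_j$ and $v'=\fd(v_j)/\|\fd(v_j)\|$ are in the range of $P$, so
$\|PEP\|_*\ge\ps{v'}{Ev_j}\ge\lambda-\eta$. Since $\eta\le\lambda/16$, we get
$\|E^+\|_*\le\|E\|_*-\lambda+7\eta\le\|E\|_*-\lambda/2$.

(ii) Let $\beta=(\Gamma2^{1-m})^{1/2}$. It suffices to bound the probability by
$2\beta$, so we may assume $\beta\le1$. Note that $\Gamma>3$, and hence
$\eta=\lambda\beta^2/(2\Gamma)\le\lambda\beta$. Let $w$ be a unit eigenvector of
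$E$ whose eigenvalue has modulus larger than $3\lambda$. We have
$\PE\|Ev_0\|^2\le\|E\|_*^2$, and $\ps{w}{v_0}$ is standard Gaussian. Outside an
event of probability at most $\beta+\beta^2\le2\beta$,
\[
|\ps{w}{v_0}|\ge\beta\qquad\text{and}\qquad\|Ev_0\|\le\Gamma\lambda/\beta .
\]
Assume these two inequalities, and set $a_j=|\ps{w}{v_j}|$. By \eqref{eq:fd},
\[
a_1\ge\frac{3\lambda\beta-\eta}{\Gamma\lambda/\beta+\eta}
\ge\frac{\beta^2}{\Gamma}=2^{1-m}\ge\frac\eta\lambda .
\]
Suppose that $\|\fd(v_j)\|\le\lambda$ for $j=1,\dots,m$. If $a_j\ge\eta/\lambda$,
then $|\ps{w}{\fd(v_j)}|\ge3\lambda a_j-\eta\ge2\lambda a_j$, and so
$a_{j+1}\ge2a_j$ for $j<m$. By induction $a_m\ge1$. This gives
$\|\fd(v_m)\|\ge2\lambda$, a contradiction. \qed

\subsection{Proofs of Section~\ref{sec:bounds}}

\subsubsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

We use the Bernstein form of \cite[Theorem 3.4]{Pinelis}. Let $(e_j)$ be a
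martingale in a Euclidean space with $e_0=0$. Suppose that, almost surely, its
increments have norm at most $b$ and the sum of their conditional second moments
is at most $\sigma^2$. Then, for $a>0$,
\begin{equation}\label{eq:pin}
\PP\big(\sup\nolimits_j\|e_j\|\ge a\big)\le
2\exp\Big(-\frac{a^2}{2\sigma^2+2ab/3}\Big).
\end{equation}

Set $a=\sqrt\epsilon/(8\kappa)$ and $\lambda=\rho r$. Then
\[
4\rho r^2=\frac{\sqrt n\,a}{2},\qquad N=1+\frac{\Delta}{ar}+\frac\tau\lambda .
\]
Call \emph{anchor} the value $\tilde x$ of $x$ at the start of an epoch. Let
$e=\tS-g(x)$, evaluated at each test of the while loop. We distinguish three
kinds of \emph{failure}:
\begin{itemize}
\item[(F1)] a call to $\mathtt{Refresh}$ returns $M_i$ with $\|C_i(\tilde
x)-M_i\|>3\lambda$;
\item[(F2)] $\|e\|>a$;
\item[(F3)] more than $3mn$ selections are made in one epoch.
\end{itemize}
Steps 1 and 2 give deterministic bounds for the run stopped at its first
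failure, if there is one. Step 3 bounds the probability of a failure.

\paragraph{Step 1. Length of the path.}
Consider an M step from $s=\hatS$ to $s'=\tS$, and let $\mathcal D$ be the
maximum in Proposition~\ref{prop:nat}(iii). We have
$\|s'-s\|\ge\sqrt\epsilon/2$. Bounding the maximum from below by the geometric
mean gives
\[
\mathcal D\ge\frac{\|s'-s\|\,\|u\|}{2\kappa}\ge2a\|u\| .
\]
Since $\|e\|\le a$, it follows that
\[
V(s)-V(s')\ge\mathcal D-a\|u\|\ge\frac{\mathcal D}2
\ge\max\Big(a\|u\|,\frac{v_{\min}\epsilon}{16}\Big).
\]
So there are at most $16\Delta/(v_{\min}\epsilon)$ such steps, and their lengths
$\|u\|$ sum to at most $\Delta/a$.

If an epoch ends because the while condition is false, then
$\|h(\hatS)\|\le\sqrt\epsilon/2+a\le\sqrt\epsilon$, and the next full pass
returns $\hatS$. Every other completed epoch has length larger than $r$. Hence at
most $1+\Delta/(ar)\le N$ epochs reach step 2 of the algorithm.

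\paragraph{Step 2. Number of trials.}
The quantity $\|C_i(\tilde x)-M_i\|_*$ starts at $\Tr C_i(\tilde x)\le\tau_i$. By
Proposition~\ref{prop:nuc} and Step 1, the changes of anchor increase it by at
most $\rho_i\Delta/a$ in total. By Proposition~\ref{prop:ref}(i), each update of
$M_i$ decreases it by at least $\lambda/2$. Moreover,
\[
\sum_{i=1}^n(\tau_i+\rho_i\Delta/a)=n\lambda(N-1).
\]
It follows that $\|C_i(\tilde x)-M_i\|_*\le nN\lambda$ at all times, and that
there are at most $2nN$ updates. Each call to $\mathtt{Refresh}$ has one trial
without an update. There are thus at most $3nN$ trials.

\paragraph{Step 3. Probability of a failure.}
By Step 2 and Proposition~\ref{prop:ref}(ii) with $\Gamma=nN$, the first failure
is of kind (F1) with probability at most $9(nN)^{3/2}2^{-m/2}$.

Now condition on the past at the start of a while loop, with no earlier failure.
At this time $e=0$. In an E step, set $\zeta_i=g_i(x)-g_i(x-u)-M_iu$, and let
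$b_i$ be the indicator that $i$ is selected. Since $g(x)-g(x-u)=\overline
Mu+n^{-1}\sum_i\zeta_i$, the error $e$ changes by $\sum_i\xi_i$, where
\[
\xi_i=\frac1n\Big(\frac{b_i}{\mathsf p_i}-1\Big)\zeta_i .
\]
Revealing the $b_i$ one at a time, over all the E steps of the epoch, defines a
martingale with increments $\xi_i$.

An E step is made only if $\mathrm{len}\le r$. The segment $[x-u,x]$ is then
within distance $r$ of $\tilde x$, and so
\[
\|\zeta_i\|\le(3\lambda+\rho_ir)\|u\|=4\rho r\,w_i\|u\| .
\]
If $\mathsf p_i=1$, then $\xi_i=0$. Otherwise $\mathsf p_i=mw_i\|u\|/r$, and
\[
\|\xi_i\|\le\frac{4\rho r^2}{nm}\le\frac a{2m},\qquad
\PE\big[\|\xi_i\|^2\mid\text{past}\big]\le\frac{\|\zeta_i\|^2}{n^2\mathsf p_i}
\le\frac{16\rho^2r^3w_i\|u\|}{n^2m}.
\]
We have $\sum_iw_i=n$, and the lengths $\|u\|$ in the E steps of the epoch sum to
at most $r$. The conditional second moments therefore sum to at most
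$16\rho^2r^4/(nm)=a^2/(4m)$. By \eqref{eq:pin}, (F2) occurs in this epoch with
probability at most $2e^{-6m/5}\le2e^{-m}$.

The probabilities $\mathsf p_i$ used in the epoch sum to at most $mn$, and
$\exp(\sum b_i-(\mathrm e-1)\sum\mathsf p_i)$ is a supermartingale. So (F3)
occurs with probability at most $\exp((\mathrm e-4)mn)\le e^{-m}$.

At most $N$ epochs are concerned. Since $2^{-m}\le(\alpha/(6nN))^3$, the
probability of any failure is at most
\[
9(nN)^{3/2}2^{-m/2}+3Ne^{-m}\le\big(9\cdot6^{-3/2}+3\cdot6^{-3}\big)\alpha<\alpha .
\]

\paragraph{Step 4. Conclusion.}
If there is no failure, the algorithm terminates by Steps 1 and 2, and Step 1
gives the bound on $\KO$. The full passes cost at most $n(N+1)$ conditional
expectations, the trials at most $3nN(m+3)$, and the selections at most $6mnN$.
The total is at most $nN(9m+11)\le11mnN$, because $m\ge8$. \qed

\subsubsection{Proof of Theorem~\ref{th:half}}\label{pf:half}

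The following constants depend only on $\Lambda$ and $v_{\max}$:
\begin{equation}\label{eq:const}
\vartheta=\frac1{4v_{\max}\Lambda},\quad
r_1=\frac{\vartheta}{48\sqrt\Lambda},\quad r_0=\frac{\vartheta r_1}{24},\quad
c_0=\frac{\Lambda\vartheta r_1}2,\quad c_1=1+c_0+24\Lambda r_1 .
\end{equation}
Note that $\vartheta\le1/4$. With $\delta=\sqrt\epsilon$, take
\[
r=\frac{r_0}2\Big(\frac{\delta}{64c_1D}\Big)^{1/p},\quad
\gamma=\frac r2\wedge\frac{\delta r_0}{16c_1},\quad
N=1+\frac{16\Delta}{\delta r},\quad
m=\Big\lceil3\log_2\frac{6kN}\alpha\Big\rceil .
\]
Let $J$ be the least positive integer such that
$\omega=(1-\vartheta)^Jr_1$ satisfies $\omega\le r\wedge\delta/(16D\Lambda)$.
Call \emph{round} one execution of steps 2--4 of the algorithm. We will use that
$\|\nabla^2f\|\le\Lambda$ on $\rset^q$.

\paragraph{Step 1. The subspace.}
$\mathtt{Refresh}$ is called with $\lambda=1/(6v_{\max})$, and initially
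$\|E\|_*\le\tau\le k\lambda/8$. By Proposition~\ref{prop:ref}(i), it makes at
most $k/4$ updates and at most $2k$ trials. In particular $\dim U\le k$. If its
output $M$ satisfies $\|C(x)-M\|\le3\lambda$, then, as $M$ vanishes on $U^\perp$,
\begin{equation}\label{eq:fast}
\ps{w}{C(x)w}\le\|w\|^2/(2v_{\max})\qquad\text{for all }w\in U^\perp .
\end{equation}
By Proposition~\ref{prop:ref}(ii) with $\Gamma=k$, \eqref{eq:fast} holds in each
of the first $\lfloor N\rfloor$ rounds, outside an event of probability at most
$6k^{3/2}N2^{-m/2}\le\alpha$. We work outside this event.

\paragraph{Step 2. The model.}
Consider one of these rounds, and let $z,G,W$ be given by Lemma~\ref{lem:red}
below. We apply Cauchy's estimates to $G$ along complex lines. As $r\le r_0/2$,
they show that on the real ball of radius $r$ the map $G$ is
$(2c_1/r_0)$-Lipschitz. They also show that it differs there from its Taylor
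polynomial of degree $p-1$ by at most $2c_1(r/r_0)^p\le\delta/(32D)$.

The value computed at a node differs from that of $G$ by at most
$\Lambda\omega\le\delta/(16D)$. There are at most $D$ Lagrange polynomials, each
bounded by $1$. Hence
\[
\sup_{y\in U,\ \|y\|\le r}\|\widehat G(y)-G(y)\|\le
(1+D)\frac{\delta}{32D}+D\frac{\delta}{16D}\le\frac\delta8 .
\]

\paragraph{Step 3. The descent.}
The iterates $y$ stay in the ball of radius $r$. Along the step that starts from
$y$, the gradient $G$ of $W$ stays within $\delta/8+2c_1\gamma/r_0\le\delta/4$ of
$\widehat G(y)$. Each step therefore decreases $W$ by at least $\gamma\delta/4$,
and the loop ends. Let $y$ be its last point and $x^+=x+y+z_J(y)$.

If $\|\widehat G(y)\|\le\delta/2$, then $\|\nabla
f(x^+)\|\le\delta/2+\delta/8+\Lambda\omega\le\delta$, and the algorithm returns.
Otherwise $\|y\|>r/2$, so that $W(y)\le W(0)-\delta r/8$. The vector
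$z_J(y)-z(y)$ lies in $U^\perp$ and is orthogonal to $G(y)$. Thus
\[
f(x^+)\le W(y)+\frac{\Lambda\omega^2}2\le f(x)-\frac{\delta r}8+\frac{\delta
r}{32}\le f(x)-\frac{\delta r}{16}.
\]

\paragraph{Step 4. The cost.}
A gradient step in step 1 of the algorithm decreases $f$ by at least
$c_0^2/(2\Lambda)$. With Step 3, this shows that there are at most
$2\Lambda\Delta/c_0^2$ gradient steps and at most $N$ rounds. A round, together
with the test before it, costs at most $1+2k(m+3)+(D+1)(J+1)$ passes. Since
$p\ge2$, we have $D\ge k+1$. Up to constants that depend only on $\Lambda$ and
$v_{\max}$, $N$ is at most $1+\Delta D^{1/p}\delta^{-1-1/p}$, and $J$ and $m$ are
at most $\log(D(1+\Delta)/(\alpha\epsilon))$. The bound follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:low}}

We use a resisting oracle with a constant derivative, as in \cite{CBS}. The
additional difficulty is that its answers must be matched by log-Laplace
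transforms, which are analytic.

Let $\delta=\sqrt\epsilon$, $\Theta=\rset$, $\phi(\theta)=\theta$ and
$\R(\theta)=\theta^2/2$. Answer every query by $g_i(x)=x+2\delta$. The set $I$ of
indices queried at most $2c/\delta$ times has at least $n/2$ elements. Let
$\varphi$ be the standard Gaussian density. We take for $\mu$ the Lebesgue
measure, $s_i(z)=z+2\delta$ and $\tilde h_i=\varphi\,\nu_i$, for a positive
function $\nu_i$ to be chosen. Then
\[
A_i(x)=x^2/2+2\delta x+\log(\varphi*\nu_i)(x).
\]
For $i\notin I$, take $\nu_i=1$. Now fix $i\in I$. Let $\mathcal Y$ consist of the
points at which $g_i$ was queried and of the output, so that $|\mathcal
Y|\le3c/\delta$.

Call $y$ \emph{free} if $\sum_{y'\in\mathcal Y}|y-y'|^{-2}\le\pi^{-2}$. Outside
the $1$-neighbourhood of $\mathcal Y$, this sum has integral at most $2|\mathcal
Y|$. By Markov's inequality, the points that are not free form a set of measure
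at most $(2+2\pi^2)|\mathcal Y|\le66c/\delta$.

For free $y$, let $\Omega=\sum_{y'\in\mathcal Y}\pm\pi/(2(y'-y))$, with
independent uniform signs. This variable is sub-Gaussian with variance proxy
$1/4$. Hence $\PE e^{\Omega^2}\le\sqrt2$ and $\PE e^{-\Omega^2}\ge e^{-1/4}$. Set
\[
\beta_y(z)=\varphi(z-y)\,\PE\big[e^{\Omega^2}\cos(2\Omega(z-y))\big]\big/\,
\PE e^{-\Omega^2}.
\]
Then $|\beta_y(z)|\le2\varphi(z-y)$. Gaussian integration shows that
$\int\beta_y=1$ and that $(\varphi*\beta_y)(x)$ is a constant multiple of
\[
e^{-(x-y)^2/4}\,\PE\cos(\Omega(x-y))=e^{-(x-y)^2/4}
\prod_{y'\in\mathcal Y}\cos\frac{\pi(x-y)}{2(y'-y)},
\]
which vanishes on $\mathcal Y$. Define
\[
\nu_i(z)=\int_{\{y\ge0,\ y\text{ free}\}}4\delta e^{-4\delta y}
\Big(\int_z^\infty\beta_y(t)\,\rmd t\Big)\rmd y .
\]
The derivative of $\varphi*\nu_i$ vanishes on $\mathcal Y$. The inner integral
differs from $\mathbf 1_{z<y}$ by at most $e^{-(z-y)^2/2}$. Also,
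$e^{-4\delta y}\le e^{-4\delta z_+}e^{4\delta|z-y|}$ for $y\ge0$. Therefore
\[
\big|\nu_i(z)e^{4\delta z_+}-1\big|\le264\,c+4\delta\int
e^{4\delta|t|-t^2/2}\,\rmd t\le\frac12
\]
when $c$ is small enough. In particular $\nu_i$ is positive, and
$g_i(x)=x+2\delta$ on $\mathcal Y$.

The conditional density at $x$ is proportional to $\varphi(z-x)\nu_i(z)$, and
$|\log(\nu_i(z)/\nu_i(x))|\le\log3+4\delta|z-x|$. So there is an absolute
constant $c'\ge1$ such that $C_i(x)\le c'$ and $|\log(\varphi*\nu_i)(x)+4\delta
x_+|\le c'$. Since $|I|\ge n/2$,
\[
V(x)\ge-2\delta x+2\delta x_+-c'\ge-c',\qquad V(0)\le c' .
\]
For $c\le1/(2c')$ the model belongs to the stated class. It agrees with all the
answers, so the algorithm produces the same output on it. At that point
$h=2\delta$, and $h^2>\epsilon$. \qed

\subsubsection{Auxiliary results}

\begin{lemma}\label{lem:hol}
Assume H\ref{H1}--H\ref{H4}. Then $\nabla f$ extends holomorphically to the tube
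$\{x+\rmi y:x,y\in\rset^q,\ \|y\|<\Lambda^{-1/2}\}$, and its Jacobian $H$
satisfies $\|H\|\le12\Lambda$ there. For $x\in\rset^q$ and $\zeta\in\mathbb C^q$
with $\|\zeta\|<\Lambda^{-1/2}$,
\[
\|H(x+\zeta)-H(x)\|\le24\Lambda^{3/2}\|\zeta\| .
\]
\end{lemma}

\begin{proof}
Each of $\psi,A_1,\dots,A_n$ is of the form $\log\mathcal Z$, where $\mathcal Z$
is an entire Laplace transform, and has Hessian bounded by $\Lambda$ on
$\rset^q$. Let $X$ be the centred statistic under the tilt $x$, and let
$\varsigma=\PE e^{\rmi\ps{y}{X}}$. Then $|\mathcal Z(x+\rmi y)|=\mathcal
Z(x)|\varsigma|$ and $|\varsigma-1|\le\PE\ps{y}{X}^2/2\le1/2$. So $\nabla\mathcal
Z/\mathcal Z$ is holomorphic on the tube. Its Jacobian at $x+\rmi y$ is
\[
\varsigma^{-1}\,\PE\big[XX^Te^{\rmi\ps{y}{X}}\big]-\varsigma^{-2}\,bb^T,\qquad
b=\PE\big[Xe^{\rmi\ps{y}{X}}\big].
\]
By the Cauchy--Schwarz inequality, its norm is at most $2\Lambda+4\Lambda$. As
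$f=\psi-A$, we get $\|H\|\le12\Lambda$. The last claim is Schwarz's lemma applied
to $t\mapsto H(x+t\zeta/\|\zeta\|)-H(x)$.
\end{proof}

\begin{lemma}\label{lem:red}
Assume H\ref{H1}--H\ref{H4}, and use the constants \eqref{eq:const}. Let
$x\in\rset^q$ with $\|\nabla f(x)\|\le c_0$, and let $U$ satisfy \eqref{eq:fast}.
For $y\in U+\rmi U$ with $\|y\|<r_0$, the sequence \eqref{eq:z} has a limit
$z(y)$, and $\|z_j(y)-z(y)\|\le(1-\vartheta)^jr_1$. The map $G(y)=\nabla
f(x+y+z(y))$ is holomorphic and bounded by $c_1$, and $\Pi G=0$. For real $y$, it
is the gradient on $U$ of $W(y)=f(x+y+z(y))$. Finally, $W(0)\le f(x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:fast} and Proposition~\ref{prop:nat}(i), the restriction of $\Pi
H(x)\Pi$ to $U^\perp$ has its spectrum in $[2\vartheta\Lambda,\Lambda]$. By
Lemma~\ref{lem:hol}, $\|H(x+\zeta)-H(x)\|\le\vartheta\Lambda$ for
$\|\zeta\|\le2r_1$. The map $z\mapsto z-\Lambda^{-1}\Pi\nabla f(x+y+z)$ is
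therefore $(1-\vartheta)$-Lipschitz on the closed ball of radius $r_1$ in
$U^\perp+\rmi U^\perp$. Its value at $0$ has norm at most $(c_0+12\Lambda
r_0)/\Lambda=\vartheta r_1$. So it is a contraction of this ball, which gives the
convergence, its rate, and $\Pi G=0$.

The map $z$ is a uniform limit of holomorphic maps, so it is holomorphic. It is
real for real $y$. We have $\|G\|\le c_0+24\Lambda r_1\le c_1$. Since $\Pi G=0$
and $z$ takes values in $U^\perp$, the chain rule gives $\nabla W=G$. For $y=0$,
\eqref{eq:z} is gradient descent for $f$ on $x+U^\perp$ with step $1/\Lambda$. It
does not increase $f$, whence $W(0)\le f(x)$.
\end{proof}

\end{document}
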